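\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfg}{\mathsf{g}}
\newcommand{\gv}{\nabla^{\mathrm{v}}}
\newcommand{\gh}{\nabla^{\mathrm{h}}}
\newcommand{\St}[2]{\mathrm{St}_{#1,#2}}
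\DeclareMathOperator{\Exp}{Exp}

\begin{document}
\title[Lengths of geodesics and symmetric spaces]{Lengths of geodesics, closed-form distance and symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a compact symmetric space, the squared lengths of the geodesics joining two given points span a finite-dimensional vector space over $\Q$. We prove a converse. A compact real analytic Riemannian manifold has this property, for an open set of pairs of points, if and only if it is finitely covered by a Riemannian product of a flat torus, a symmetric space of compact type, and manifolds all of whose geodesics are closed. We assume no homogeneity, no curvature bound and no integrability of the geodesic flow. The same product structure is forced when the squared distance is holonomic, for instance a polynomial in algebraic functions, logarithms, inverse trigonometric functions and elliptic integrals. In particular, a compact homogeneous manifold with finite fundamental group has holonomic squared distance if and only if it is locally symmetric. We illustrate with Stiefel and flag manifolds, left-invariant metrics and ellipsoids.
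\end{abstract}
\maketitle

\section{Introduction}
In \cite{Nguyen}, Nguyen describes a Riemannian manifold by an embedding in a Euclidean space together with a metric operator. The connection and the curvature then become matrix expressions, and on a naturally reductive space so do the geodesics and the Jacobi fields. The intended applications, such as geodesic regression, also need the distance $d(x,z)$ and the gradient of its square, which gives the Riemannian logarithm. On the Grassmann manifold of $p$-planes in $\R^n$, with $2p\le n$, we have \cite{EAS}
\[
d(x,z)^2=\theta_1^2+\cdots+\theta_p^2,
\]
where the $\theta_j$ are the principal angles. Every compact symmetric space has a similar formula. In this article we ask which other compact manifolds can have one.

By analytic continuation, a formula for the distance also describes the geodesics which do not minimize. On the Grassmann manifold, the geodesics from $x$ to $z$ have squared lengths
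\begin{equation}\label{eq:grass}
(\theta_1+k_1\pi)^2+\cdots+(\theta_p+k_p\pi)^2,\qquad k\in\Z^p.
\end{equation}
These infinitely many numbers are integer combinations of only $p+2$ numbers. This property can be stated on any Riemannian manifold, without reference to formulas or coordinates. It also holds on flat tori and on analytic manifolds all of whose geodesics are closed, and it passes to products and finite quotients.

Our main result, Theorem~\ref{theo:main}, says there are no other examples. \emph{Let $\rM$ be a compact real analytic Riemannian manifold. Suppose that, for all $(x,z)$ in some nonempty open set, the squared lengths of the geodesics from $x$ to $z$ span a finite-dimensional vector space over $\Q$. Then a finite cover of $\rM$ is a Riemannian product of a flat torus, a symmetric space of compact type, and manifolds all of whose geodesics are closed.} Nothing is assumed about isometries, curvature or the geodesic flow.

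We deduce the same conclusion when $d^2$ is \emph{holonomic}, that is, when it satisfies a linear differential system of finite rank with meromorphic coefficients (Theorem~\ref{theo:holonomic}). For a compact homogeneous manifold with finite fundamental group, $d^2$ is holonomic exactly when the manifold is locally symmetric (Corollary~\ref{cor:homog}). This covers all invariant metrics, including those whose geodesics cannot be written down. It also follows that the distance on a non-round ellipsoid is not holonomic, although its geodesic equation is solved by quadratures. Theorem~\ref{theo:local} is a local version for a smaller class of formulas, which needs no compactness.

The proof runs as follows. Each geodesic with non-conjugate endpoints gives a local solution $f$ of the equations
\[
|\nabla_xf|^2=|\nabla_zf|^2=2f,
\]
namely half its squared length. Under the hypothesis, these solutions lie in one finite-dimensional space, where we take their Zariski closure. We show that an irreducible component of the closure can be continued along a geodesic, through all conjugate points. Recurrent geodesics then produce a noncompact algebraic group acting on a component. Positivity of the metric forces this group to contain a unipotent one-parameter subgroup, whose orbits are parabolas $f+su+\frac12cs^2$. A computation with Jacobi fields turns $u$ into a function on the tangent bundle which is invariant under parallel transport, and the holonomy theorem of Berger and Simons applies.

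\section{Related works}
The geodesics joining two points of a compact symmetric space were studied by Bott and Samelson \cite{BS}. Ziller \cite{Ziller} conjectured a converse to their work, in terms of zeros of Jacobi fields on naturally reductive spaces; see \cite{Gonzalez,Nguyen}. Theorem~\ref{theo:main} is a converse in terms of lengths. The closest geometric result we know is that of Molina and Olmos \cite{MO}, who recognize symmetric spaces of higher rank by their compact flats. Here no flats are given in advance. The idea of proving symmetry by constructing a holonomy-invariant function on the tangent bundle comes from rank rigidity \cite{Ballmann,EO}. For manifolds all of whose geodesics are closed, see \cite{Besse}.

The computation of the distance on Stiefel manifolds is surveyed in \cite{MAM}. Wang and Lim \cite{WL} recently proved that this problem has no Liouvillian solution. Our results concern arbitrary compact manifolds and holonomic functions \cite{Zeilberger}; neither class of functions contains the other. Multivalued functions whose branches span a finite-dimensional space appear in the work of Nilsson \cite{Nilsson}. Excluding a formula by following its branches goes back to Newton's lemma on ovals, see \cite{AV}.

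\section{Notations}
Manifolds are connected. Manifolds, metrics and functions are real analytic unless stated otherwise. For $v\in\cT_x\rM$ we write $\gamma_v(t)=\Exp_x tv$, and $\sfS$ denotes the generator of the geodesic flow on $\cT\rM$. For a function $w(x,z)$ on an open subset of $\rM\times\rM$, the gradients in the two variables are $\nabla_xw$ and $\nabla_zw$. For a function $\lambda$ on an open subset of $\cT\rM$, the vertical and horizontal gradients are $\gv\lambda$ and $\gh\lambda$; both are tangent vectors to $\rM$.

We identify the tangent spaces along a geodesic by parallel transport and write the Jacobi equation as $J''+R_{\dot\gamma}J=0$. By $A_v(t)$ we denote the operator sending $\xi$ to $J(t)$, where $J$ is the Jacobi field along $\gamma_v$ with $J(0)=0$ and $J'(0)=\xi$. The inverse of its adjoint is $A_v(t)^{-\sfT}$, and
\begin{equation}\label{eq:expand}
tA_v(t)^{-\sfT}=\mathrm{I}+\tfrac16t^2R_v+O(t^3).
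\end{equation}
A \emph{Besse manifold} is a Riemannian manifold all of whose unit speed geodesics are periodic, with a common period. A manifold of dimension at least two is \emph{irreducible} if its restricted holonomy group acts irreducibly.

\section{Branches of the distance function}
\begin{definition}
A \emph{branch} over a connected open set $U\subset\rM\times\rM$ is a function $f=\frac12|\sigma|^2$, where $\sigma(x,z)\in\cT_x\rM$ is analytic on $U$ and $\Exp_x\sigma(x,z)=z$.
\end{definition}
The values of $\sigma$ form an open subset of $\cT\rM$ and give geodesics with non-conjugate endpoints. Conversely, every such geodesic determines a germ of a branch. Away from the cut locus, $\frac12d^2$ is a branch. The first variation formula gives $\nabla_xf=-\sigma$ and $\nabla_zf=\dot\gamma_\sigma(1)$. Thus the branches are exactly the solutions of
\begin{equation}\label{eq:eik}
|\nabla_xf|^2=|\nabla_zf|^2=2f
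\end{equation}
which also satisfy $\Exp_x(-\nabla_xf)=z$.

\begin{theorem}\label{theo:main}
For a compact real analytic Riemannian manifold $\rM$, the following are equivalent.
\begin{enumerate}
\item For all $x,z\in\rM$, the squared lengths of the geodesics from $x$ to $z$ span a finite-dimensional vector space over $\Q$.
\item The same holds for all $(x,z)$ in a nonempty open subset of $\rM\times\rM$.
\item There are a nonempty connected open set $U\subset\rM\times\rM$ and a finite-dimensional real vector space $V$ of functions on $U$, such that every branch over a subset of $U$ is the restriction of an element of $V$.
\item A finite Riemannian cover of $\rM$ is a product of a flat torus, a symmetric space of compact type, and Besse manifolds. Some of these factors may be absent.
\end{enumerate}
\end{theorem}
The Besse factors need not be symmetric, as Zoll's analytic metrics on the sphere show \cite[Chapter~4]{Besse}. The implication (3)$\Rightarrow$(4) occupies Sections~\ref{sec:jacobi} to~\ref{sec:proof}. The implication (1)$\Rightarrow$(2) is trivial, and we prove the other two now.

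\begin{proof}[Proof of (4)$\Rightarrow$(1)]
Squared lengths add in a product, and a point has finitely many lifts to a finite cover. So it suffices to treat each factor.

On a compact symmetric space, including a torus, the isotropy group of $x$ moves every geodesic from $x$ into a fixed maximal flat $\R^m/\Lambda$. The orbit of $z$ meets this flat in a finite set. The squared lengths are therefore of the form $|a+\mu|^2$, with $a$ in a finite set and $\mu$ in the lattice $\Lambda$.

On a Besse manifold of period $T$, consider the compact semianalytic set of $v\in\cT_x\rM$ with $\Exp_xv=z$ and $|v|\le T$. It has finitely many components, each connected by piecewise analytic arcs, and $|v|$ is constant along such arcs by the Gauss lemma. The squared lengths are therefore of the form $(a+kT)^2$, with $a$ in a finite set and $k\in\Z$. In both cases, expanding the square gives (1).
\end{proof}

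\begin{proof}[Proof of (2)$\Rightarrow$(3)]
Choose countably many branches $f_1,f_2,\dots$ representing all germs of branches. Consider a finite rational combination of them, on its domain. The set where its value vanishes but its germ does not is nowhere dense. There are countably many combinations. Hence, for $q$ in a residual subset of the open set in (2), every rational relation among the values $f_i(q)$ holds among the germs at $q$.

For each such $q$, choose finitely many $f_i$ whose germs span all germs of branches at $q$, and a connected neighborhood of $q$, from a countable basis, on which they are defined. There are countably many possible choices. By Baire's theorem, one choice is made for a set of points which is dense in a connected open subset $U$ of the chosen neighborhood. Let $V$ be the span of the chosen branches on $U$. A branch over a subset of $U$ is defined at one of these points, so it agrees with an element of $V$ near that point, and hence on its whole domain.
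\end{proof}

\section{Jacobi fields and first integrals}\label{sec:jacobi}
\subsection{The linearized equation}
In this section $\rM$ need not be complete. Fix a branch $f=\frac12|\sigma|^2$. Choose a small coordinate ball $S$ in the unit tangent bundle and an open interval $I\subset(0,\infty)$, such that $\{tv:v\in S,\ t\in I\}$ is relatively compact in the set of nonzero values of $\sigma$. For $v\in S$ with base point $x$, put
\[
e(v,t)=(x,\gamma_v(t)),\qquad \hat w=w\circ e.
\]
Then $e$ is a diffeomorphism of $S\times I$ onto an open subset of $\rM\times\rM$, and $\hat f=\frac12t^2$. The vector field $\nabla_zf$ moves $z$ forward along the geodesic, while $\nabla_xf$ moves $x$ backward. In the coordinates $(v,t)$ they are $t\partial_t$ and $t(\partial_t-\sfS)$. The linearization of \eqref{eq:eik} at $f$ is
\begin{equation}\label{eq:lin}
\langle\nabla_xf,\nabla_xw\rangle=\langle\nabla_zf,\nabla_zw\rangle=w.
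\end{equation}

\begin{lemma}\label{lem:lin}
If $w$ solves \eqref{eq:lin}, then $\hat w=t\lambda(v)$ with $\sfS\lambda=0$. If we extend $\lambda$ to the cone over $S$, homogeneously of degree one, then at $e(v,t)$
\begin{equation}\label{eq:grad}
\nabla_zw=tA_v(t)^{-\sfT}\gv\lambda(v).
\end{equation}
\end{lemma}
\begin{proof}
The equations read $t\partial_t\hat w=\hat w$ and $\sfS\hat w=0$, which gives the first claim. Differentiating $w(x,\Exp_xtv)=t\lambda(v)$ in a vertical direction $\xi$ gives $\langle\nabla_zw,A_v(t)\xi\rangle=t\langle\gv\lambda,\xi\rangle$.
\end{proof}

\begin{proposition}\label{prop:parallel}
Assume $w$ solves \eqref{eq:lin} and $|\nabla_zw|^2$ is a constant $c$. Then $\gh\lambda=0$. If moreover $\rM$ is irreducible and not locally symmetric, then $w^2=2cf$.
\end{proposition}
\begin{proof}
By \eqref{eq:grad}, $|tA_v(t)^{-\sfT}\gv\lambda|^2=c$ for $t\in I$. The left side is meromorphic in $t$, so the identity also holds near $t=0$. By \eqref{eq:expand}, for all $v\in S$,
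\begin{equation}\label{eq:two}
|\gv\lambda|^2=c,\qquad\langle R_v\gv\lambda,\gv\lambda\rangle=0.
\end{equation}

Let $J$ be the Jacobi field along $\gamma_v$ with $J(0)=\gv\lambda(v)$ and $J'(0)=-\gh\lambda(v)$. Let $Y$ be any Jacobi field along $\gamma_v$. Since $\lambda$ is invariant under the geodesic flow, the quantity
\[
\langle\gv\lambda(\dot\gamma_v(t)),Y'(t)\rangle+\langle\gh\lambda(\dot\gamma_v(t)),Y(t)\rangle
\]
is constant for small $t$. So is $\langle J,Y'\rangle-\langle J',Y\rangle$, and the two agree at $t=0$. As $Y$ is arbitrary, $J(t)=\gv\lambda(\dot\gamma_v(t))$ for small $t$. Now \eqref{eq:two} gives
\[
0=\tfrac12(|J|^2)''=|J'|^2-\langle R_{\dot\gamma}J,J\rangle=|J'|^2.
\]
Hence $\gh\lambda=0$.

It follows that $\lambda$ is annihilated by all iterated brackets of horizontal vector fields. At $v$, these span the horizontal space together with the vertical vectors $Bv$, where $B$ is a curvature operator or an iterated covariant derivative of one. For an analytic metric, such operators $B$ span the holonomy algebra \cite[II.10 and III.9]{KN}. By the theorem of Berger and Simons \cite{Simons}, the restricted holonomy group of an irreducible manifold which is not locally symmetric is transitive on the unit sphere. In that case $\lambda$ is constant on $S$. The constant is $\pm\sqrt c$ by \eqref{eq:two}. So $w^2=2cf$ on an open set, and hence on the whole domain.
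\end{proof}

\subsection{Linear flows of solutions}
The next lemma supplies the functions $w$ to which Proposition~\ref{prop:parallel} applies.

\begin{lemma}\label{lem:flow}
Let $V$ be a finite-dimensional space of real functions on a connected open subset of $\rM\times\rM$, containing the constants. Let $\delta:V\to V$ be linear with $\delta1=0$. Let $g\in V$ be such that $g_s=\exp(s\delta)g$ solves \eqref{eq:eik} for all $s\in\R$.
\begin{enumerate}
\item If $\delta$ is diagonalizable over $\R$, then $\delta g=0$.
\item If $\delta$ is nilpotent and $u=\delta g\neq0$, then $c=\delta^2g$ is a positive constant, $u$ solves the linearization of \eqref{eq:eik} at $g$, and $|\nabla_xu|^2=|\nabla_zu|^2=c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nabla$ be the gradient on $\rM\times\rM$, so $|\nabla g_s|^2=4g_s$.

For (1), write $g_s=\sum_a\exp(as)h_a$ with nonzero eigenvectors $h_a$. If some $a\ne0$ occurs, we may assume the largest $a$ is positive, replacing $\delta$ by $-\delta$ if necessary. For this $a$, the coefficient of $\exp(2as)$ gives $|\nabla h_a|^2=0$. So $h_a$ is constant and $ah_a=\delta h_a=0$, a contradiction.

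For (2), $g_s$ is a polynomial in $s$ of some degree $m\ge1$. The coefficient of $s^{2m}$ shows that $\delta^mg$ is constant. This constant is nonzero and $\delta$ kills constants, so $\delta^{m-1}g$ is not constant. Therefore $|\nabla g_s|^2$ has degree exactly $2m-2$. Comparing with $4g_s$ gives $m=2$. Thus $g_s=g+su+\frac12cs^2$ with $c\neq0$. The remaining claims are the coefficients of $s$ and $s^2$ in \eqref{eq:eik}.
\end{proof}

\begin{example}
On the Grassmann manifold, let $V$ be spanned by $1$, the angles $\theta_j$, and $f=\frac12\sum\theta_j^2$. The Zariski closure of the branches given by \eqref{eq:grass} is the paraboloid $\{\frac12\sum(\theta_j+s_j)^2:s\in\R^p\}$. The nilpotent operators $\delta=\partial/\partial\theta_j$ generate flows preserving it, and $\delta f=\theta_j$. The first integral of Lemma~\ref{lem:lin} is a singular value of the tangent vector, which is indeed invariant under parallel transport.
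\end{example}

\section{Continuation along geodesics}\label{sec:cont}
When $z$ moves, a geodesic from $x$ to $z$ may disappear at a conjugate point. We show that, within a family of solutions spanning a finite-dimensional space, all members can be continued along with any one branch.

Let $\rM$ be complete, of dimension at least two. Then $e$ is defined on $S\times\R$. Its Jacobian determinant $D(v,t)$ vanishes exactly at $t=0$ and at the conjugate points. We call $(v,t)$ \emph{regular} if $D(v,t)\ne0$. Let $\cR$ be the ring of functions $\varphi/D^m$ with $\varphi$ analytic on $S\times\R$. An element of $\cR$ which vanishes on an open set is zero, and every element is meromorphic in $t$ for each fixed $v$.

Near a regular point, $e$ is a diffeomorphism, so $\nabla_x$ and $\nabla_z$ make sense there. By Cramer's rule, the gradients of an element of $\cR$ have components in $\cR$. Here we use an analytic orthonormal frame at $x$ and its parallel transport to $z$.

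\begin{proposition}\label{prop:cont}
Let $f_s$, for $s$ in a ball about $0\in\R^r$, be an analytic family of solutions of \eqref{eq:eik}, where $f_0=f$ is a branch. Assume the span $V_0$ of the family and the constants is finite-dimensional. Then for every $w\in V_0$:
\begin{enumerate}
\item $\hat w$ extends from $S\times I$ to an element of $\cR$, again denoted by $\hat w$;
\item for each $v\in S$, the functions $\hat w$, $\nabla_x\hat w$ and $\nabla_z\hat w$ of $t$ have no poles on $\R$;
\item if $w$ solves \eqref{eq:eik}, so does $\hat w$ at all regular points; the same is true for the equation $\Exp_x(-\nabla_xw)=\rho z$, where $\rho$ is an isometry of $\rM$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $t_0\in I$ and put $\ell_s=\sqrt{2f_s}$. For $v\in S$ with base point $x$, let $z_0=\gamma_v(t_0)$. For small $s$ and all $t\in\R$, define
\[
e_s(v,t)=\Bigl(x,\ \Exp_{z_0}\bigl((t-\ell_s(x,z_0))\,\nabla_z\ell_s(x,z_0)\bigr)\Bigr).
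\]
This map is analytic in $(s,v,t)$, and $e_0=e$. Since $|\nabla_z\ell_s|=1$, the gradient lines of $\ell_s(x,\cdot)$ are unit speed geodesics. Therefore $f_s\circ e_s=\frac12t^2$ for $s$ small and $t$ near $t_0$.

Consider the vector fields
\[
Z_i=\partial_{s_i}-(de_s)^{-1}\partial_{s_i}e_s
\]
in the variables $(s,v,t)$. Their coefficients are analytic functions divided by the Jacobian determinant of $e_s$. For any family of functions $F_s$, the chain rule gives $Z_i(F_s\circ e_s)=(\partial_{s_i}F_s)\circ e_s$. Hence, near $t=t_0$,
\[
(\partial_{s_{i_1}}\cdots\partial_{s_{i_k}}f_s)|_{s=0}\circ e=Z_{i_1}\cdots Z_{i_k}(\tfrac12t^2)|_{s=0},
\]
and the right side lies in $\cR$. The Taylor coefficients of $f_s$ at $0$ and the constants span $V_0$. This proves (1).

The equations \eqref{eq:eik} for $\hat w$ are identities in $\cR$. If they hold on $S\times I$, they hold at all regular points. In that case, for fixed $v$,
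\[
(\partial_t\hat w)^2=\langle\nabla_z\hat w,\dot\gamma_v\rangle^2\le2\hat w.
\]
At a pole of $\hat w$ of order $m$, the left side would have a pole of order $2m+2$, which is impossible. So $\hat w$ has no poles, and by \eqref{eq:eik} neither do its gradients. This applies to each $w=f_s$, and (2) follows by linearity.

Finally, by (2), both sides of $\Exp_x(-\nabla_x\hat w)=\rho\gamma_v(t)$ are analytic in $t\in\R$. If they agree on $I$, they agree everywhere.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}
\subsection{Irreducible factors}
We work on one de Rham factor $\cN$ of the universal cover at a time. The deck transformations induce a group $\Gamma$ of isometries of $\cN$, which need not be discrete.

A \emph{$\Gamma$-branch} is a function $(x,z)\mapsto f(x,\rho z)$, where $f$ is a branch of $\cN$ and $\rho\in\Gamma$. Equivalently, it is a solution $g$ of \eqref{eq:eik} with $\Exp_x(-\nabla_xg)=\rho z$. A unit vector $v$ is \emph{$\Gamma$-recurrent} if there are $\tau_j\to\infty$ and $\rho_j\in\Gamma$ with $\rho_j^{-1}\gamma_v(\tau_j+t)\to\gamma_v(t)$ for all $t$.

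\begin{proposition}\label{prop:factor}
Let $\cN$ be complete, simply connected and irreducible. Let $\Gamma$ be a group of isometries for which the $\Gamma$-recurrent unit vectors are dense. Assume there are a nonempty connected open set $W\subset\cN\times\cN$ and a finite-dimensional space $V$ of functions on $W$, such that every $\Gamma$-branch over a subset of $W$ is the restriction of an element of $V$. Then $\cN$ is a Besse manifold or a symmetric space of compact type, and $\Gamma$ is finite.
\end{proposition}
\begin{proof}
We may assume $1\in V$. By the identity theorem, an element of $V$ which is a $\Gamma$-branch on an open subset is a $\Gamma$-branch on $W$. Let $\cB\subset V$ be the set of $\Gamma$-branches over $W$. It is nonempty, by completeness and Sard's theorem.

Let $X$ be an irreducible component of maximal dimension of the Zariski closure of $\cB$ in $V$. Let $V_X$ be the span of $X$ and $1$. The set $\cB\cap X$ is Zariski dense in $X$. The equations \eqref{eq:eik} are polynomial conditions on $V$, so all elements of $X$ solve them.

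The nonsingular points of $X$ form a nonempty Zariski open subset. Near such a point, $X$ is an analytic manifold of dimension $\dim X$, and every neighborhood of it is Zariski dense in $X$ \cite[Sections~2.8 and~3.3]{BCR}. Suppose $f\in\cB\cap X$ is nonsingular. Replacing $W$ by its image under some $(x,z)\mapsto(x,\rho z)$ preserves the hypotheses and makes $f$ a branch in the ordinary sense. We make this normalization whenever we choose such an $f$. Proposition~\ref{prop:cont} then applies to a local parametrization of $X$ at $f$, with $V_0=V_X$.

\smallskip
\emph{Step 1. The real algebraic group $\cG=\{T\in\mathrm{GL}(V_X):T1=1,\ TX=X\}$ is not compact.}

Choose $f$ as above, a $\Gamma$-recurrent $v\in S$ with base point $x$, and $t_0\in I$. There are $t_j\to\infty$ and $\rho_j\in\Gamma$ such that
\[
q_j=(x,\rho_j^{-1}\gamma_v(t_j))\longrightarrow e(v,t_0)\in W.
\]
We may assume $q_j\in W$. Conjugate points are isolated, so we may also assume each $(v,t_j)$ is regular. Let $\eta_j$ be the local inverse of $e$ with values near $(v,t_j)$. For $w\in V_X$, define a germ at $q_j$ by
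\[
(T_jw)(x',z')=\hat w\bigl(\eta_j(x',\rho_jz')\bigr).
\]
The map $T_j$ is linear and injective, and $T_j1=1$. By Proposition~\ref{prop:cont}(3), it takes each element of $\cB\cap X$ to a germ of a $\Gamma$-branch, that is, to an element of $\cB$. Hence $T_j$ maps $V_X$ into $V$, and $X$ into the Zariski closure of $\cB$.

The set $T_jX$ is algebraic, irreducible and of maximal dimension, so it is a component of that closure. There are finitely many components, so after passing to a subsequence all $T_jX$ coincide. Then $T_1^{-1}T_j\in\cG$. Since $(T_jf)(q_j)=\frac12t_j^2\to\infty$ while $q_j$ converges in $W$, the sequence $T_jf$ is unbounded in $V$. Thus $\cG$ is not compact.

\smallskip
\emph{Step 2. A nilpotent symmetry.}

The real points of a linear algebraic group over $\R$ form a compact group if and only if its identity component is reductive and contains no nontrivial split torus \cite[Theorem~3.1]{PR}. So the Lie algebra of $\cG$ contains an element $\delta\ne0$ which is nilpotent or diagonalizable over $\R$. In the second case, Lemma~\ref{lem:flow}(1) shows that $\delta$ vanishes on $X$, hence on $V_X$. Therefore $\delta$ is nilpotent.

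By Zariski density, we can now choose the nonsingular point $f\in\cB\cap X$ so that $u=\delta f\ne0$. By Lemma~\ref{lem:flow}(2), Proposition~\ref{prop:parallel} applies to $u$, with $c=\delta^2f>0$.

\smallskip
\emph{Step 3. If $\cN$ is symmetric, it is of compact type.}

Otherwise it is of noncompact type. Then the $\Gamma$-branches are the functions $\frac12d(x,\rho z)^2$, which are analytic on all of $\cN\times\cN$. So $u$ extends analytically to $\cN\times\cN$. The identity $u(x,\gamma_v(t))=t\lambda(v)$ of Lemma~\ref{lem:lin} then holds for all $t$. Differentiating at $t=0$ gives $\lambda(v)=\langle\nabla_zu(x,x),v\rangle$. Since $\lambda\ne0$ and $\gh\lambda=0$, the vector field $x\mapsto\nabla_zu(x,x)$ is nonzero and parallel on an open set, hence everywhere. This contradicts irreducibility.

\smallskip
\emph{Step 4. If $\cN$ is not symmetric, it is a Besse manifold.}

Being complete and simply connected, $\cN$ is not locally symmetric. Lemma~\ref{lem:flow} and Proposition~\ref{prop:parallel} give
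\[
(\delta g)^2=2(\delta^2g)\,g
\]
for all $g\in\cB\cap X$, and hence for all $g\in X$. For $g\in X$ near $f$, the constant $\delta^2g$ is positive, so
\[
g=\tfrac12\ell_g^2,\qquad\text{where }\ell_g=\pm\frac{\delta g}{\sqrt{\delta^2g}}\in V_X.
\]
We fix the sign so that $\ell=\ell_f$ satisfies $\hat\ell=t$.

Differentiating along a curve in $X$ shows that every tangent vector of $X$ at $f$ has the form $w=\ell k$ with $k\in V_X$. It solves \eqref{eq:lin}. By Lemma~\ref{lem:lin}, $\hat k=\lambda(v)$ for a function $\lambda$ with $\sfS\lambda=0$. Since $tA_v(t)^{-\sfT}v=\dot\gamma_v(t)$, equation \eqref{eq:grad} gives
\[
\nabla_z\hat k=\frac1t\bigl(\nabla_z\hat w-\lambda\dot\gamma_v\bigr)=A_v(t)^{-\sfT}(\gv\lambda-\lambda v).
\]
By Proposition~\ref{prop:cont}(2), this has no pole at $t=0$. By \eqref{eq:expand}, $\gv\lambda=\lambda v$. So the restriction of $\lambda$ to $S$ is locally a function of the base point. As $\sfS\lambda=0$, this function has zero derivative in an open set of directions, and is constant. Thus $k$ is constant and $\dim X\le1$.

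Now $X$ is irreducible and contains the orbit $\exp(\R\delta)f$, which is the parabola $\{\frac12(\ell+s)^2:s\in\R\}$. So $X$ is this parabola. Since $\cB\cap X$ is Zariski dense, $\frac12(\ell+s)^2$ is a $\Gamma$-branch for some $s\ne0$. At $e(v,t)$, minus its gradient in $x$ is $(t+s)v$. Hence there is $\rho\in\Gamma$ with
\[
\gamma_v(t+s)=\rho\gamma_v(t)
\]
on $S\times I$. The unit tangent bundle is connected, so by analyticity this holds for all unit $v$ and all $t$. Replacing $(v,t)$ by $(-v,-t)$ gives $\gamma_v(t-s)=\rho\gamma_v(t)$. All unit speed geodesics therefore have period $2|s|$.

\smallskip
\emph{Step 5. The group $\Gamma$ is finite.}

We now know that $\cN$ is compact. If $\Gamma$ is infinite, its closure in the isometry group contains a one-parameter group $\rho_s$, generated by a Killing field $K\ne0$. Let $f$ be any branch over $W$, and restrict to a relatively compact ball in $W$. For small $s$, the function $f_s(x,z)=f(x,\rho_sz)$ is a limit of $\Gamma$-branches there, so it is the restriction of an element of $V$. Thus Proposition~\ref{pr  op:cont} applies to the family $f_s$.

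Put $w=\partial_sf_s|_{s=0}$. Then $\hat w=t\langle K(\gamma_v(t)),\dot\gamma_v(t)\rangle=t\langle K(x),v\rangle$, and \eqref{eq:grad} gives
\[
A_v(t)^{\sfT}\nabla_z\hat w=tK(x).
\]
Since $\nabla_z\hat w$ has no poles, $K(x)$ is orthogonal to the kernel of $A_v(t)$ for all $t>0$ and all $v\in S$ based at $x$.

On a Besse manifold, the kernel at a period is $v^\perp$. As $v$ ranges over an open set, $K(x)=0$. On a symmetric space of compact type, the kernels span the range of $R_v$. So $R_vK(x)=0$ for an open set of $v$, hence for all $v$. The Ricci curvature is positive, so again $K(x)=0$. In both cases $K$ vanishes on an open set, a contradiction.
\end{proof}

\subsection{The general case}
\begin{proof}[Proof of (3)$\Rightarrow$(4) in Theorem~\ref{theo:main}]
Let $\tilde\rM=\R^k\times\cN_1\times\cdots\times\cN_l$ be the de Rham decomposition of the universal cover. Let $\Delta$ be a subgroup of finite index in the deck group which does not permute the factors. Fix $\cN=\cN_i$ and write $\tilde\rM=\cN\times\cN'$. Each element of $\Delta$ has the form $(\rho,\rho')$. Let $\Gamma$ be the group of first components. We check the hypotheses of Proposition~\ref{prop:factor}.

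By Poincar\'e recurrence on the compact manifold $\tilde\rM/\Delta$, the $\Delta$-recurrent unit vectors of $\tilde\rM$ are dense. Their nonzero components in $\cN$, once normalized, are $\Gamma$-recurrent and dense.

After shrinking $U$, lift it to a set $W\times W'$, with $W\subset\cN\times\cN$ and $W'\subset\cN'\times\cN'$ connected and open. As $\Delta$ is countable, Sard's theorem gives $q'=(x',z')\in W'$ such that no point $\rho'z'$ is conjugate to $x'$ along any geodesic. Let $f(x,\rho z)$ be a $\Gamma$-branch over a subset of $W$, with $(\rho,\rho')\in\Delta$. Choose a branch $f'$ of $\cN'$ near $(x',\rho'z')$. Then $f+f'$ is a branch of $\tilde\rM$, and it projects to a branch of $\rM$ over a subset of $U$. Restricting to $W\times\{q'\}$, we see that $f(x,\rho z)$ is the restriction of an element of the finite-dimensional space $V|_{W\times\{q'\}}+\R$.

So each $\cN_i$ is a Besse manifold or a symmetric space of compact type, and $\Delta$ acts on it through a finite group. A subgroup of finite index in $\Delta$ acts trivially on all $\cN_i$. It acts freely, properly and cocompactly on $\R^k$. By Bieberbach's theorem, it contains a lattice of translations of finite index, and this lattice defines the cover in (4).
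\end{proof}

Using lengths in place of their squares characterizes Besse manifolds.
\begin{corollary}
A compact real analytic Riemannian manifold is a Besse manifold if and only if, for all $(x,z)$ in a nonempty open set, the lengths of the geodesics from $x$ to $z$ span a finite-dimensional vector space over $\Q$.
\end{corollary}
\begin{proof}
We have seen that on a Besse manifold the lengths are finite in number modulo the period. Conversely, the condition implies Theorem~\ref{theo:main}(2), so we may pass to the product in (4). There, any $x$ and $z$ lie on a totally geodesic immersed flat torus $\R^m/\Lambda$. It is the product of the flat factor, a maximal flat of the symmetric factor, and a closed geodesic of each Besse factor. If $m=1$, all geodesics are closed with a common period.

Suppose $m\ge2$. Each function $a\mapsto|a+\mu|$, for $\mu\in\Lambda$, is analytic except at $-\mu$, and $\R^m\setminus\Lambda$ is connected. So these functions are linearly independent on every open set. For a dense set of $a$, their values are independent over $\Q$. These values are lengths of geodesics from $x$ to $\Exp_xa$, which contradicts the condition.
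\end{proof}

\section{Application to closed-form distance}
\subsection{Holonomic functions}
Let $\cK$ be the field of quotients of complex-valued real analytic functions on $\rM\times\rM$. If $\rM$ is embedded analytically in a Euclidean space $\cE$, then $\cK$ contains all rational functions of the ambient coordinates of $x$ and $z$. The tangential projections of a basis of $\cE$ give finitely many analytic vector fields spanning every tangent space.

\begin{definition}
A function on a connected open subset of $\rM\times\rM$ is \emph{holonomic} if, together with its iterated derivatives along analytic vector fields of $\rM\times\rM$, it spans a finite-dimensional vector space over $\cK$.
\end{definition}
Holonomic functions form a ring, and a function is holonomic if and only if its first derivatives are. The ring contains every $a$ which is algebraic over $\cK$, such as an eigenvalue or a singular value of a matrix with entries in $\cK$. It also contains $F(a)$, whenever $F$ solves a linear ordinary differential equation with polynomial coefficients. This includes exponentials, logarithms, inverse trigonometric functions, elliptic integrals and hypergeometric functions.

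\begin{theorem}\label{theo:holonomic}
Let $\rM$ be a compact real analytic Riemannian manifold. If $d^2$ is holonomic on some nonempty open set, then a finite cover of $\rM$ is a product of a flat torus, a symmetric space of compact type, and Besse manifolds.
\end{theorem}
By the remarks above, the same holds if $d$ or the Riemannian logarithm is holonomic.
\begin{proof}
Shrink the open set so that it avoids the cut locus. Then $f=\frac12d^2$ is a branch. Choose differential operators $P_1=1,P_2,\dots,P_m$ such that the entries of $F=(P_1f,\dots,P_mf)$ form a basis over $\cK$ of the space in the definition. Then
\begin{equation}\label{eq:pfaff}
dF=\Omega F,
\end{equation}
where $\Omega$ is a matrix of meromorphic one-forms on $\rM\times\rM$. The entries of $F$ are independent over $\cK$, so $d\Omega=\Omega\wedge\Omega$.

Pull \eqref{eq:pfaff} back by the map $(x,v)\mapsto(x,\Exp_xv)$. Its Jacobian is not identically zero, so vector fields lift to meromorphic vector fields on $\cT\rM$. The function $f$ pulls back to $\frac12|v|^2$ on an open set. Hence \eqref{eq:pfaff} becomes a meromorphic identity for $\frac12|v|^2$, valid on an open set and therefore on all of $\cT\rM$. In other words, \eqref{eq:pfaff} holds with any branch in place of $f$.

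Take a ball $U$ on which $\Omega$ is analytic. By integrability, every local solution of \eqref{eq:pfaff} in $U$ extends to $U$, and the solutions form an $m$-dimensional complex vector space. The real parts of their first entries form a space $V$ as in Theorem~\ref{theo:main}(3).
\end{proof}

\begin{corollary}\label{cor:homog}
A compact homogeneous Riemannian manifold with holonomic squared distance is locally symmetric. If the fundamental group is finite, the converse holds.
\end{corollary}
\begin{proof}
The de Rham factors of the universal cover are homogeneous. A simply connected homogeneous Riemannian manifold all of whose geodesics are closed is isometric to a compact symmetric space of rank one \cite[Chapter~7]{Besse}, \cite{Rodionov}. So the first claim follows from Theorem~\ref{theo:holonomic}.

For the converse, analytic functions on a finite cover are algebraic over $\cK$, and squared distances add in products. So we may assume $\rM$ is an irreducible symmetric space of compact type. Let $s_x$ be the symmetry at $x$. For $z$ near $x$, the isometry $s_zs_x$ is the transvection through twice the segment from $x$ to $z$. The eigenvalues $\exp(i\theta_j)$ of $\mathrm{Ad}(s_zs_x)$ are algebraic over $\cK$. The metric is a multiple of the Killing form, so $d^2$ is a constant multiple of $\sum\theta_j^2$, which is holonomic.
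\end{proof}

\begin{example}
Give the Stiefel manifold $\St pn$, $2\le p\le n-2$, the metric operator $\sfg\omega=\omega+(\alpha-1)YY^{\sfT}\omega$ with $\alpha>0$. It contains $\St24$ as a component of the fixed set of a group of sign changes, hence as a totally geodesic submanifold. On $\St24$, rotating the frame gives a Killing field $K$ of constant length, dual to a contact form. For $\xi\ne0$ orthogonal to $K$, we have $\langle R_K\xi,\xi\rangle=|\nabla_\xi K|^2>0$. If $\St24\cong S^2\times S^3$ were symmetric, it would thus have rank one, which is impossible. So $d^2$ is not holonomic on $\St pn$.

A real flag manifold with at least three blocks, not all of size one, and with the normal metric, contains a totally geodesic finite quotient of $\St24$ with $\alpha=\frac12$. Its squared distance is therefore not holonomic either.
\end{example}

\begin{example}
A left-invariant metric on a compact simple Lie group has holonomic squared distance if and only if it is bi-invariant. By Corollary~\ref{cor:homog}, we need only show that a symmetric left-invariant metric on the simply connected group is bi-invariant. By \cite{OT}, the isometry algebra is $\mathfrak g\oplus\mathfrak h$, where $\mathfrak h\subset\mathfrak g$ acts on the right. The isotropy algebra is the diagonal copy of $\mathfrak h$. In the symmetric case, $\mathfrak h$ is nonzero and semisimple, and the involution fixes no nonzero element of $0\oplus\mathfrak h$. So it exchanges a simple ideal of $0\oplus\mathfrak h$ with $\mathfrak g\oplus0$. This gives $\mathfrak h=\mathfrak g$.
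\end{example}

\begin{example}
Suppose an ellipsoid of dimension at least two has holonomic squared distance. It has positive curvature, so by Theorem~\ref{theo:holonomic} all its geodesics are closed. The same holds for its totally geodesic sections by three coordinate axes. On a two-sphere with all geodesics closed, all geodesics have the same length \cite{GG}. So the three principal ellipses of each section have equal lengths, and the ellipsoid is round. In particular, the inverse problem of geodesy on a non-round spheroid has no holonomic solution.
\end{example}

\subsection{A local version}
Now let $\rM$ be an open subset of the nonsingular part of a real algebraic variety in $\cE$, with a metric operator $\sfg$ whose entries are algebraic functions. It need not be compact or complete. We call a real function an \emph{abelian integral} if its first derivatives are algebraic. Examples are logarithms and inverse trigonometric functions of algebraic functions.

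\begin{theorem}\label{theo:local}
Assume $\rM$ is irreducible and not locally symmetric. Suppose a branch $f$ is a polynomial in abelian integrals, with real algebraic functions as coefficients. Then the length $\ell=\sqrt{2f}$ is itself an abelian integral, and the geodesics of the branch are arcs of algebraic curves.
\end{theorem}
\begin{proof}
Work on a small ball where $\ell>0$, and let $L$ be the field of real algebraic meromorphic functions on it. We have $f\in L[\theta_1,\dots,\theta_r]$, where the abelian integrals $\theta_j$ may be chosen linearly independent over $\R$ modulo $L$. By Ostrowski's theorem \cite{Kolchin}, they are then algebraically independent over $L$. So $\delta_j=\partial/\partial\theta_j$ is a locally nilpotent derivation of $L[\theta_1,\dots,\theta_r]$. It commutes with partial derivatives, since these take each $\theta_i$ into $L$.

Therefore $\exp(s\delta_j)f$ solves \eqref{eq:eik} for all $s$. By Lemma~\ref{lem:flow} and Proposition~\ref{prop:parallel}, $\delta_jf=c_j\ell$ for some constant $c_j$. If all $c_j$ vanish, then $f$ and $\ell$ are algebraic. Otherwise $\ell\in L[\theta_1,\dots,\theta_r]$ and $\delta_j\ell=c_j$, so $\ell-\sum c_j\theta_j\in L$. In both cases the gradient of $\ell$ is algebraic. The geodesic from $x$ with unit initial vector $v$ is locally the algebraic set $\{z:\nabla_x\ell(x,z)=-v\}$.
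\end{proof}

\section{Discussion}
Up to Besse factors and finite covers, the formula for the distance on a compact symmetric space determines the geometry: the linear relations it imposes on squared lengths occur nowhere else. We leave three questions open. We used analyticity to continue these relations along geodesics, and we do not know whether Theorem~\ref{theo:main} has a version for smooth metrics. We have not decided which non-symmetric Besse manifolds have holonomic distance. Finally, nested expressions, such as a general algebraic function of several logarithms, need not be holonomic, and our results do not exclude them. This suggests asking whether Theorem~\ref{theo:main} remains true when the lengths are only assumed to generate a field of finite transcendence degree.

\end{document}
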